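\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{informal}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathbb G}
\newcommand{\F}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Compiling Circuits into Neural Networks:\\
Doubly Logarithmic Rates and a Characterization of Efficient Non-Linearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
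Kratsios, Brugiapaglia, Kim, Cousins and S\'aez de Oc\'ariz Borde showed that circuits built from arithmetic, maxima, radicals and division can be compiled into neural networks whose non-linearities are definable in an o-minimal structure. Beyond pure arithmetic, their overhead per gate is exponential in the circuit depth $\Delta$ and superlinear in $\log(1/\eps)$, where $\eps$ is the error.

We reduce the overhead to $\cO(\Delta+\log\log(1/\eps))$, an exponential gain in both terms, for every definable non-linearity that is neither polynomial nor piecewise linear. The circuit may moreover use any fixed finite set of continuous semi-algebraic gates.

Both exceptions are necessary. For non-affine polynomial or piecewise linear non-linearities, the worst-case cost of a fixed circuit has order exactly $\log(1/\eps)$, and exponential dependence on $\Delta$ is unavoidable. For every other semi-algebraic non-linearity, a monodromy argument shows that the order $\log\log(1/\eps)$ is optimal. In particular, every continuous semi-algebraic function, in any dimension, is approximated with doubly exponential accuracy in the network size by tanh, GELU, softplus or $\mathrm{ReLU}^2$ networks.
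\end{abstract}

\noindent Circuit Complexity, Neural Network Approximation, O-Minimality, Semi-Algebraic Functions.

\section{The Gap: Compiled Networks Can Be Much Larger than Their Circuits}

A compilation theorem converts algorithms into approximation bounds. The main quantitative result of Kratsios et al.\ \cite[Theorem 3.2]{K} does this in great generality. It accepts circuits with arithmetic, tropical, radical and reciprocal gates, and any definable dictionary of non-linearities that is not piecewise linear.

Two losses occur once the circuit leaves the purely arithmetic language. First, the size bound contains a factor $2^{\Omega(\Delta)}$, so a circuit of polynomial size is not guaranteed a network of polynomial size. Second, Newton's method doubles the number of correct digits at each step, whereas the compiled radical uses more than one layer per digit. We ask:
\begin{equation}\tag{Q}
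\textit{Which non-linearities avoid these losses, and what does one gate really cost?}
\end{equation}

\subsection{Efficient Computation: Qualitative Guarantees}

Every non-affine definable dictionary is universal \cite[Theorem 3.1]{K}. Efficiency excludes two further families and no others.

\begin{informal}[cf.\ Theorem~\ref{thm:char}]
A definable activation function emulates all circuits with polynomial overhead if and only if it is neither a polynomial nor piecewise linear. The same condition characterizes emulation with size $o(\log(1/\eps))$.
\end{informal}

\subsection{The Cost of a Gate: Quantitative Guarantees}

We attach to a circuit a \emph{working precision} $P$, a number of digits to which it suffices to evaluate each gate. The overhead in \cite{K} is roughly $P\log P$, with $P$ at its worst-case value. Theorem~\ref{thm:main} replaces it by $\log P$ for the efficient non-linearities, which we call \emph{rich}, and by $P$ for all other non-affine ones. Theorem~\ref{thm:lower} supplies lower bounds in each regime.

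\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Gates & \cite[Theorem 3.2]{K} & Any non-affine dictionary & Rich dictionary\\
\midrule
$+,\times,|\cdot|,\max$ & $(s^\Delta+\ell)(\Delta+\log\ell)$ & $s^\Delta+\ell$ & $\Delta+\log\ell$\\
also radicals & $s^\Delta(s^\Delta+\ell)(\Delta+\log\ell)$ & $s^\Delta(s^\Delta+\ell)$ & $\Delta+\log\ell$\\
also reciprocals & $s^{2\Delta}\ell\,(\Delta+\log\ell)$ & $s^\Delta(s^\Delta+\ell)$ & $\Delta+\log\ell$\\
semi-algebraic & not covered & $2^{\cO(\Delta)}\ell$ & $\Delta+\log\ell$\\
\bottomrule
\end{tabular}
\caption{Overheads up to constants; the last two columns follow from Theorem~\ref{thm:main}. Here $\ell=\log(2\Delta/\eps)$, and $s\ge2$ bounds the fan-in and the orders of powers and radicals. Piecewise linear dictionaries are excluded from \cite[Theorem 3.2]{K}.}
\end{table}

\subsection{Implications and Direct Consequences}
\begin{enumerate}
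\item[(i)] \textbf{Semi-Algebraic Targets.} Every continuous semi-algebraic function, singular or not, has networks of size $\cO(\log\log(1/\eps))$ over any rich dictionary, and ReLU networks of size $\cO(\log(1/\eps))$. The dimension affects only the constants (Theorem~\ref{thm:sa}).
\item[(ii)] \textbf{Numerical Algorithms.} Eigenvalues can be computed at the same rates without a spectral gap (Corollary~\ref{cor:eig}).
\item[(iii)] \textbf{A Complete Classification in $\eps$.} For every non-affine semi-algebraic dictionary, the worst-case rate in (i) is determined up to constants.
\end{enumerate}

\subsection{Related Work}

\subsubsection{Exchanging Activation Functions}
Our framework and the gate-by-gate ``surgery'' come from \cite{K}. Emulating products by finite differences is classical \cite{LLPS,KL}, and the ReLU substitute is Yarotsky's \cite{Y}. Zhang, Lu and Zhao \cite{ZLZ} emulate ReLU at constant size with a large class of kinked, ReLU-like and sigmoidal activations. When products are also available at constant size, this gives constant overhead in the first row of the table, which is better than our general bound in that special case. Their result does not treat radicals or division, and it fails for rational activations.

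\subsubsection{Doubly Exponential Convergence}
Boull\'e, Nakatsukasa and Townsend \cite{BNT} proved that networks with trainable rational activations need size $\Theta(\log\log(1/\eps))$ to approximate ReLU. Gawlik and Nakatsukasa \cite{GN} obtained doubly exponential convergence for $p$th roots. These are the closest precedents for our rate, and our range reduction imitates their Zolotarev-type iterations. It needs neither rationality nor trainable activations.

For rational targets, Telgarsky \cite{T} gave ReLU networks of polylogarithmic size. Tang and Townsend \cite{TT} gave GELU networks of size $\cO(\log^2(1/\eps))$, and logarithmic lower bounds under bounded weights. Huang and Zhang \cite{HZ} approximate polynomials doubly exponentially with one specially designed activation and bounded weights. Yeon \cite{Ye} approximates $|x|$ exponentially by composite polynomials.

\subsubsection{Algebraic Computation}
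With branching, zeros of polynomials of fixed degree can be approximated in $\cO(\log\log(1/\eps))$ arithmetic operations \cite{R}. A matching lower bound for square roots on computation trees appears in \cite{BMST}. Mamino \cite{Ma} reduces decision problems for circuits with polynomial-root gates to those for arithmetic circuits. Mis, Lassas and de Hoop \cite{MLH} represent semi-algebraic functions by an architecture containing an ODE solver. Our approximants are ordinary feedforward networks, without branching or division, and they are accurate uniformly across singularities.

\subsection{Organization of the Paper}
Section~\ref{s:pre} fixes the models and Section~\ref{s:main} states the main results. Sections~\ref{s:impI} and~\ref{s:impII} give applications, Section~\ref{s:tech} explains the method, and Section~\ref{s:concl} lists what remains open. The appendices contain the proofs.

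\section{Preliminaries}\label{s:pre}
Logarithms are natural and $\|\cdot\|$ is the maximum norm.

\subsection{Tame Geometry}
``Definable'' refers to a fixed o-minimal expansion of the real field. We use the monotonicity theorem and $C^k$ cell decomposition \cite{vdD}. In particular, for each $k$, a definable univariate function is $C^k$ and monotone on some half-line $(x_0,\infty)$, and its derivatives there are definable. A function is \emph{piecewise linear} if it is affine on each set of a finite definable partition of its domain.

We also use the Tarski--Seidenberg theorem and three facts from \cite[Chapter 2]{BCR}. A continuous semi-algebraic $f:\R^n\to\R$ satisfies a non-zero polynomial equation $R(x,f(x))=0$, has polynomial growth, and is H\"older continuous on compact sets.

\subsection{Deep Learning}
A \emph{dictionary} $\A$ is a finite set of continuous definable functions $\R^n\to\R$, with $n$ allowed to vary. A \emph{unit} applies a member of $\A$ to affine functions of its inputs. An \emph{$\A$NN} consists of layers of units, each reading the preceding layer, followed by an affine output map. Its \emph{width} is the largest number of units in a layer, and its \emph{size} is the number of non-zero weights and biases. In a network \emph{with skip connections}, units and outputs may read all earlier values. Unused units can be deleted, so a lower bound on the number of units is also one on size.

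\begin{definition}[Rich Dictionaries]
We call $\A$ \emph{affine}, \emph{polynomial}, \emph{piecewise linear} or \emph{semi-algebraic} if all its members are. It is \emph{rich} if it is neither polynomial nor piecewise linear. For $L\ge1$, put
\[
\Lambda(L)=\begin{cases}\log(2L)&\text{if $\A$ is rich},\\ L&\text{otherwise}.\end{cases}
\]
\end{definition}

The dictionaries of \cite{K} are infinite and closed under concatenation. Our upper bounds use at most two members, so they apply to those dictionaries too. Lower bounds need finitely many generators, as the dictionary of all polynomials shows.

\subsection{Real-Valued Circuits}
A \emph{gate language} $\G$ consists of the constants in a bounded interval, the identity, finitely many continuous semi-algebraic functions $\R^n\to\R$, and possibly $x\mapsto1/x$. All four languages of \cite{K} have this form. A continuous gate is \emph{singular} if it is not locally Lipschitz.

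There are integers $s,\kappa\ge2$ and $r\ge1$ such that each continuous gate $g$ satisfies
\begin{equation}\label{eq:holder}
|g(x)|=\cO(M^s),\qquad |g(x)-g(x')|\le M^\kappa\|x-x'\|^{1/r}
\end{equation}
for $M\ge2$, $x,x'\in[-M,M]^n$ and $\|x-x'\|\le1$. The exponent $1/r$ can be replaced by $1$ unless $g$ is singular; see Appendix~\ref{a:gates}. In the notation of \cite{K}, one may take $s=\max\{k,r^\star\}$ and $r=r^\star$.

A \emph{$\G$-circuit} is a finite directed acyclic graph whose sources carry input coordinates and whose $N$ other nodes carry gates, some of which are outputs. It is evaluated on a compact set $\mathcal X\subseteq[-1,1]^d$, on which all arguments of reciprocal gates have modulus at least $m\in(0,1]$. An \emph{$\eps$-emulator} is a network within $\eps$ of the circuit on $\mathcal X$. Throughout, $0<\eps\le1$.

The \emph{level} of a node is the length of a longest path ending there, and the \emph{depth} $\Delta$ is the largest level. Insert identity gates so that edges join consecutive levels and outputs lie on level $\Delta$. Let $W$ be the largest number of gates on a level of this \emph{layered} circuit. Then $W\le2\bar\Upsilon$ for the width parameter $\bar\Upsilon$ of \cite{K}.

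A gate is \emph{cheap} if it is affine, or if it is a polynomial and $\A$ is not piecewise linear. All other gates are \emph{costly}. Let $N_c\le N$ count the costly gates and $\Delta_c\le\Delta$ the levels containing them.

\begin{definition}[Working Precision]
Let $B_j$ be the least number, at least $2$, that bounds the moduli on $\mathcal X$ of all nodes of level at most $j$. Let $\rho\le\Delta$ be the largest number of singular gates on a path. Set
\[
P=r^\rho\Big(\log(2/\eps)+\sum_{j=1}^\Delta\log B_j\Big).
\]
\end{definition}
By \eqref{eq:holder}, $B_j\le\max\{CB_{j-1}^s,1/m\}$, so $\log B_j=\cO(s^j\log(2/m))$. Every circuit therefore satisfies
\begin{equation}\label{eq:P}
P=\cO\big(r^\rho(s^\Delta\log(2/m)+\log(2/\eps))\big),\qquad
\log(2P)=\cO\Big(\Delta+\log\log\frac4{m\eps}\Big).
\end{equation}

\section{Main Results}\label{s:main}

\subsection{Main Qualitative Result: Characterization of Efficient Compilation}

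\begin{theorem}[Efficient Dictionaries]\label{thm:char}
Let $\A$ be a dictionary, and let $\G$ contain $2$, $xy$, $x^2$ and $|x|$. Allow skip connections. The following are equivalent.
\begin{enumerate}
\item $\A$ is rich.
\item Every $\G$-circuit has $\eps$-emulators of size $\cO\big(N(\Delta+\log\log\frac4{m\eps})\big)$.
\item Every fixed $\G$-circuit has $\eps$-emulators of size $o(\log(1/\eps))$ as $\eps\to0$.
\item Reciprocal-free $\G$-circuits have $1$-emulators of size bounded by a polynomial in $N$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a:char}.\end{proof}

\subsection{Main Quantitative Result: Compilation with Doubly Logarithmic Overhead}

\begin{theorem}[Compilation]\label{thm:main}
Let $\A$ be a non-affine dictionary and $\G$ a gate language. Every $\G$-circuit has an $\eps$-emulator which is an $\A$NN with
\begin{enumerate}
\item[(a)] \textbf{Depth:} $\cO(\Delta+\Delta_c\Lambda(P))$,
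\item[(b)] \textbf{Width:} $\cO(W)$,
\item[(c)] \textbf{Size:} $\cO\big(W(\Delta+\Delta_c\Lambda(P))\big)$.
\end{enumerate}
With skip connections, size $\cO(N+N_c\Lambda(P))$ suffices. In particular, if $\A$ is rich, these bounds hold with $\Lambda(P)$ replaced by
\[
\Delta+\log\log\frac4{m\eps}.
\]
The implicit constants depend only on $\A$ and $\G$.
\end{theorem}
\begin{proof}See Appendix~\ref{a:main}.\end{proof}

\subsection{Lower Bounds}

\begin{theorem}[Cost of the Hardest Gates]\label{thm:lower}
Let $H\ge4$. Consider a network over $\A$ with $S$ units, arbitrary real weights and skip connections.
\begin{enumerate}
\item[(i)] If $\A$ is polynomial and the network is within $\eps$ of $H|x|$ on $[-1,1]$, then $S\ge c\log(H/\eps)-C$.
\item[(ii)] If $\A$ is piecewise linear and the network is within $\eps$ of $(Hx_1^2,\dots,Hx_n^2)$ on $[-1,1]^n$, then $S\ge n(c\log(H/\eps)-C)$.
\item[(iii)] If $\A$ is semi-algebraic, there is $D_0=D_0(\A)$ with the following property. If $p>D_0$ is prime and the network is within $\eps$ of $Hx^{1/p}$ on $[0,1]$, then $S\ge c\log\log(H/\eps)-C$. For piecewise rational dictionaries, $D_0=1$.
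\end{enumerate}
Here $c,C>0$ depend only on $\A$ and, in (iii), on $p$.
\end{theorem}
\begin{proof}See Appendix~\ref{a:lower}.\end{proof}

Take $H=2^{2^{\Delta-2}}$ with $\Delta\ge3$, computed by repeated squaring. Each target then has a circuit of depth $\Delta$ with
\[
P\asymp\log(H/\eps)\asymp2^\Delta+\log(1/\eps).
\]
In (i) and (iii), this circuit has one costly gate and requires $\Omega(\Lambda(P))$ units. In (ii) with $n\ge\Delta$, it requires $\Omega(NP)$ units, matching Theorem~\ref{thm:main} in $N$ and $P$ simultaneously. Parts (i) and (ii) follow from standard degree and region counts; part (iii) is the new lower bound.

\begin{remark}[Scope of the Bounds]
As in \cite{K}, we count real parameters and do not bound their magnitude. For Lipschitz activations this freedom is necessary. With bounded weights, a network of size $S$ has Lipschitz constant $e^{\cO(S)}$, while an $\eps$-approximant of $\sqrt x$ needs Lipschitz constant $\Omega(1/\eps)$.
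\end{remark}

\section{Implication I: Approximation of Semi-Algebraic Functions}\label{s:impI}

The case of a single gate gives rates for a class that classical regularity describes only as H\"older continuous.

\begin{theorem}[Semi-Algebraic Targets]\label{thm:sa}
Let $\A$ be non-affine and $f:\R^n\to\R$ continuous and semi-algebraic. On each compact set, $f$ is within $\eps$ of an $\A$NN of bounded width whose depth and size are $\cO(\log\log(4/\eps))$ if $\A$ is rich, and $\cO(\log(4/\eps))$ otherwise. The constants depend on $\A$, $f$ and the compact set.
\end{theorem}
\begin{proof}See Appendix~\ref{a:sa}.\end{proof}

By Theorem~\ref{thm:lower}, each non-affine semi-algebraic dictionary has a univariate target for which its rate is optimal.

\section{Implication II: Numerical and Combinatorial Algorithms}\label{s:impII}

In this section $\A$ is rich. For the top eigenvalue of a positive definite matrix, \cite[Proposition 5.2]{K} gives size $\cO(\log^2(1/\eps)\log\log(1/\eps))$, assuming a spectral gap and an overlap condition.

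\begin{corollary}[Eigenvalues without a Gap]\label{cor:eig}
For fixed $d$, an $\A$NN of size $\cO(\log\log(4/\eps))$ computes within $\eps$ all ordered eigenvalues of every symmetric matrix in $[-1,1]^{d\times d}$.
\end{corollary}
\begin{proof}
These eigenvalues are continuous semi-algebraic functions of the entries. Apply Theorem~\ref{thm:sa}.
\end{proof}

For one shortest-path distance on $k$ vertices, \cite[Corollary 5.1]{K} gives size $\widetilde\cO(k^4\log(1/\eps))$.

\begin{corollary}[All-Pairs Shortest Paths]
An $\A$NN of size $\cO\big(k^3\log(k+\log(2/\eps))\big)$ computes within $\eps$ all distances in the complete graph on $k\ge2$ vertices with edge weights in $[0,1]$.
\end{corollary}
\begin{proof}
The Floyd--Warshall circuit has $\Delta=\cO(k)$, $W=\cO(k^2)$, $B_j=2$ and $\rho=0$. Thus $P=\cO(k+\log(2/\eps))$ in Theorem~\ref{thm:main}.
\end{proof}

\section{Explanation of the Proof Technique: Range Reduction}\label{s:tech}

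In this section and in Appendix~\ref{a:main}, $\A$ is non-affine and $L\ge1$.

\subsection{Step 1: Inverse Roots on Exponentially Long Intervals}

\begin{proposition}[Inverse Roots]\label{prop:root}
Fix an integer $\ell\ge1$. An $\A$NN of bounded width and depth $\cO(\Lambda(L))$ approximates $x^{-1/\ell}$ within $e^{-L}$ on $[e^{-L},e^L]$.
\end{proposition}

Newton's method finishes in $\cO(\log(2L))$ steps once the answer is known up to a constant factor. The difficulty is the initial guess. A rich dictionary can shrink the \emph{logarithm} of the uncertainty by a constant factor with a bounded number of units.

\subsection{Step 2: General Gates and Surgery}

\begin{proposition}[Gate Emulation]\label{prop:gate}
Each gate of $\G$ is within $e^{-L}$ of an $\A$NN of bounded width and depth $\cO(\Lambda(L))$ on $[-e^L,e^L]^n$. For the reciprocal, the domain is $e^{-L}\le|x|\le e^L$. For cheap gates, the depth is $\cO(1)$.
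\end{proposition}

Inverse roots let us rescale a polynomial until its zeros separate into clusters. We factor it and induct on the degree. An algebraic identity then selects the required branch without any case distinction. Theorem~\ref{thm:main} follows by substituting these emulators into the circuit with $L=\cO(P)$.

\subsection{Key Technical Detail: o-Minimality at Infinity}

The construction in \cite{K} uses a non-linearity near one point, where it cannot be told apart from a polynomial. We also use its behaviour at infinity. Call a continuous map $\R^n\to\R^q$ \emph{free} if it is a locally uniform limit of $\A$NNs of bounded width and depth.

\begin{lemma}[Decay Is Free]\label{lem:decay}
If $\A$ is rich, there are a free $\psi:\R\to[0,\infty)$ and $C_0>0$ such that $\psi\ge1$ on $[0,1]$ and $\psi(u)\le C_0/(1+u)$ for $u\ge0$.
\end{lemma}

If the non-linearity grows polynomially, a finite difference of high order decays. If it grows faster, its rescalings converge to the exponential. The second alternative is the von Mises argument from the theory of regular variation \cite{BGT}; compare Miller's growth dichotomy \cite{Mi}.

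\section{Conclusion}\label{s:concl}
Definable non-affine dictionaries fall into two classes. Polynomial and piecewise linear ones pay, in the worst case, for every digit of working precision. All others pay at most the logarithm of the number of digits.

\subsection{Future Work}
Our doubly logarithmic lower bound does not cover transcendental activations such as tanh, and we do not know their optimal rate. For rich or polynomial dictionaries, we also do not know whether $N_c$ costly gates must cost $N_c$ times as much as one.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{a:main}

We use $\Lambda(CL)=\cO_C(\Lambda(L))$ throughout. The restriction of a member of $\A$ to an affine line is definable and is computed by one unit.

\subsection{Basic Gates and Composition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The identity on $\R$ is a locally uniform limit of one-unit networks.
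\item[(b)] If $\A$ is not piecewise linear, every polynomial is free.
\item[(c)] If $\A$ is piecewise linear, ReLU is free. Each fixed polynomial is then approximated within $e^{-L}$ on $[-e^L,e^L]^n$ with bounded width and depth $\cO(L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Some member has a non-affine restriction $\tau$ to a line. Being continuous and piecewise $C^1$, it has a point with $\tau'(t_0)\ne0$. Then $(\tau(t_0+hx)-\tau(t_0))/(h\tau'(t_0))\to x$ as $h\to0$.

(b) This is \cite[Lemma 6.7]{K} followed by finite differences; we recall the argument. Take a $C^2$ cell decomposition for a member that is not piecewise linear. If its Hessian vanished on all open cells, it would be affine on their closures, which cover its domain. So some restriction $\tau$ is $C^2$ near a point with $\tau''(t_0)\ne0$, and
\[
\frac{\tau(t_0+hx)+\tau(t_0-hx)-2\tau(t_0)}{h^2\tau''(t_0)}\longrightarrow x^2 .
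\]
Products follow from $4xy=(x+y)^2-(x-y)^2$.

(c) The restriction in (a) has a kink $t_1$. For bounded $x$ and small $h>0$, the expression $\tau(t_1+hx)+\tau(t_1-hx)-2\tau(t_1)$ is a non-zero multiple of $|x|$. Hence ReLU is free. If $\vartheta$ is the tent map on $[0,1]$, then $x-\sum_{j=1}^J4^{-j}\vartheta^{\circ j}(x)$ is within $4^{-J}$ of $x^2$ there \cite[Proposition 2]{Y}. Accumulate this sum one term at a time, rescale, and use the product identity.
\end{proof}

Networks compose by merging adjacent affine maps. By (a), we can pad them to equal depth, run them in parallel, and carry values past layers, with arbitrarily small error on compact sets. We do so without further comment.

Composition preserves locally uniform convergence of continuous maps. Consider a program with boundedly many real registers and $T$ steps, each an affine map or one of finitely many fixed free maps. Its output is therefore a locally uniform limit of networks of bounded width and depth $\cO(T)$. Such networks have size $\cO(T)$.

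A map is \emph{fast} on a compact set if, for every $L$, it is approximated there within $e^{-L}$ with bounded width and depth $\cO(\Lambda(L))$. Achieving error $Ce^{-L/C}$ for a fixed $C$ is enough.

\begin{lemma}[Composition]\label{lem:comp}
Fix $C\ge1$. Let $F=F_J\circ\dots\circ F_1$ be defined on a compact set $K_1$, with $J\le C$, and put $K_{i+1}=F_i(K_i)$. The maps and sets may depend on $L$. Suppose that on the $e^{-CL}$-neighbourhood of $K_i$:
\begin{enumerate}
\item[(i)] $F_i$ is $(1/C)$-H\"older with constant $e^{CL}$;
\item[(ii)] for all $L'\ge L$, $F_i$ is within $e^{-L'}$ of a network of width at most $C$ and depth at most $C\Lambda(L')$.
\end{enumerate}
For $F_1$, only (ii) on $K_1$ is needed. Then $F$ is approximated within $e^{-L}$ on $K_1$ with bounded width and depth $\cO_C(\Lambda(L))$.
\end{lemma}
\begin{proof}
Compose the approximants with $L'=C'L$. The successive errors satisfy $\xi_1\le e^{-L'}$ and $\xi_i\le e^{-L'}+e^{CL}\xi_{i-1}^{1/C}$, provided $\xi_{i-1}\le e^{-CL}$. If $C'$ is large enough in terms of $C$, induction gives $\xi_i\le e^{-CL}$ for all $i\le J$.
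\end{proof}

Apart from affine maps, we apply this lemma to three kinds of steps. These are fixed polynomials on cubes of side $e^{\cO(L)}$, fixed H\"older maps that are fast near their arguments, and, once Proposition~\ref{prop:root} is proved, inverse roots on $[e^{-\cO(L)},e^{\cO(L)}]$.

\begin{lemma}[Quadratic Iteration]\label{lem:newton}
Let $T(b,w)$ be a polynomial map, and let $w^*$ be continuous on a compact set $K$. Suppose that $T(b,w^*(b))=w^*(b)$ and $\partial_wT(b,w^*(b))=0$ for $b\in K$. Then $w^*$ is fast on $K$.
\end{lemma}
\begin{proof}
By Taylor's theorem, there is $C\ge1$ such that
\[
\|T(b,w)-w^*(b)\|\le C\|w-w^*(b)\|^2\quad\text{whenever }\|w-w^*(b)\|\le1 .
\]
Put $\xi_j=2^{-2^j}/(2C)$, so that $C\xi_j^2=\xi_{j+1}/2$. By Weierstrass' theorem and Lemma~\ref{lem:basic}, a fixed network computes $w_0$ within $\xi_0$ of $w^*$. Obtain $w_{j+1}$ by evaluating $T(b,w_j)$ within $\xi_{j+1}/2$. Inductively $\|w_j-w^*\|\le\xi_j$, and all arguments stay in a fixed compact set.

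Stop at the first $j$ with $2^j\ge2L$. If $\A$ is not piecewise linear, each step has depth $\cO(1)$, for a total of $\cO(\log(2L))$. Otherwise step $j$ has depth $\cO(2^j)$, for a total of $\cO(L)$.
\end{proof}

\begin{corollary}\label{cor:newton}
The function $u^{-1/\ell}$ is fast on each fixed compact subset of $(0,\infty)$. If $F:\R^n\to\R^n$ is polynomial and $F'(z_0)$ is invertible, its local inverse is fast near $F(z_0)$.
\end{corollary}
\begin{proof}
For the first claim, take $T(u,y)=y(1+(1-uy^\ell)/\ell)$. For the second, use Ulm's iteration \cite{U} on pairs consisting of a vector and a matrix:
\[
z'=z-A(F(z)-b),\qquad A'=2A-AF'(z')A .
\]
It fixes $z=F^{-1}(b)$, $A=F'(z)^{-1}$. At that point $dz'=dz-AF'(z)\,dz=0$, and consequently $dA'=2\,dA-dA-dA=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decay}}

\emph{Reduction to one variable.} A function $\sigma$ that is polynomial on every affine line is a polynomial. To recall why, induct on the number of variables and write $\sigma(x,y)$ with $y\in\R$. For some $k$, the polynomial $\sigma(\cdot,y)$ has degree at most $k$ for infinitely many $y$. Choose interpolation nodes $x_i$ and Lagrange polynomials $q_i$ for that degree. For each $x$, the difference $\sigma(x,y)-\sum_iq_i(x)\sigma(x_i,y)$ is a polynomial in $y$ with infinitely many zeros, so it vanishes. Thus some member of $\A$ has a non-polynomial restriction $\tau:\R\to\R$.

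We construct a free function $b\not\equiv0$ with $b(x)=\cO(1/x)$ as $x\to+\infty$.

\emph{Case 1: $\tau(x)=\cO(x^n)$ as $x\to+\infty$, for some integer $n\ge0$.}
If $f=\cO(x^a)$ and $f'$ is eventually monotone, then $f'(x)$ lies between the slopes of the chords over $[x/2,x]$ and $[x,2x]$. Hence $f'=\cO(x^{a-1})$. By o-minimality, this applies to the successive derivatives of $\tau$ and gives $\tau^{(n+1)}(x)=\cO(1/x)$.

For each $h>0$, the forward difference of $\tau$ of order $n+1$ and step $h$ is therefore $\cO(1/x)$. It is computed by $n+2$ units. If it vanished identically for every $h$, the distributional derivative of $\tau$ of order $n+1$ would vanish, and $\tau$ would be a polynomial. Let $b$ be one of these differences that is not identically zero.

\emph{Case 2: there is no such $n$.}
After a change of sign, $\tau\to+\infty$ and $\tau'>0$ eventually. The function $a=\tau/\tau'$ is definable and eventually positive. The eventually monotone function $x/a(x)$ is unbounded, since otherwise $(\log\tau)'=\cO(1/x)$ and we would be in Case 1. So $a(x)/x\to0$. The definable function $a'$ has a limit in $[-\infty,\infty]$, which by l'H\^opital's rule is $0$.

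For fixed $R$, all $|v|\le R$ and large $x$, the mean value theorem gives
\[
|a(x+va(x))-a(x)|\le R\,a(x)\sup_{t\ge x/2}|a'(t)|=o(a(x)).
\]
Consequently, locally uniformly in $u$,
\[
\log\frac{\tau(x+ua(x))}{\tau(x)}=\int_0^u\frac{a(x)}{a(x+va(x))}\,dv\longrightarrow u\qquad(x\to+\infty).
\]
Thus $e^u$ is a limit of one-unit networks, and we take $b(u)=e^{-u}$.

\emph{Conclusion.} Choose $u_0$ with $b(u_0)\ne0$, and $\delta>0$ such that $|b|\ge|b(u_0)|/2$ on $[u_0,u_0+\delta]$. By Lemma~\ref{lem:basic}(b), the function $\psi(u)=4b(u_0+\delta u)^2/b(u_0)^2$ is free. It has the required bounds.\qed

\subsection{Proof of Proposition~\ref{prop:root}}

We first construct a locally uniform limit $Y$ of networks of bounded width and depth $\cO(\Lambda(L))$ such that
\begin{equation}\label{eq:guess}
Y(x)>0,\qquad C_*^{-1}\le xY(x)^\ell\le C_*\qquad(e^{-L}\le x\le e^L),
\end{equation}
with $C_*$ independent of $L$. In the first two cases, a program maintains registers $y>0$ and $u=xy^\ell$, and $Y$ is the final value of $y$.

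\emph{Case 1: $\A$ is rich.} Start with $y=1$ and $R=L$. Suppose that $|\log u|\le R$ for all $x$ in the interval. Put $\lambda=R/(\ell+1)$ and multiply $y$ by
\[
\phi(u)=e^{-\lambda}+\psi(u).
\]
With $C_1=(1+C_0)^\ell$, Lemma~\ref{lem:decay} gives the following bounds on the new value $u\phi^\ell$:
\[
\begin{array}{lll}
e^{-R}\le u\le1: & 1\le\phi\le1+C_0, & e^{-R}\le u\phi^\ell\le C_1;\\[2pt]
1\le u\le e^\lambda: & e^{-\lambda}\le\phi\le1+C_0, & e^{-\ell\lambda}\le u\phi^\ell\le C_1e^\lambda;\\[2pt]
e^\lambda\le u\le e^R: & e^{-\lambda}\le\phi\le(1+C_0)e^{-\lambda},\quad & e^{-\ell\lambda}\le u\phi^\ell\le C_1e^{\lambda}.
\end{array}
\]
The last line uses $R-\ell\lambda=\lambda$. In all cases the new value lies in $[e^{-R},C_1e^{R/2}]$. After multiplying $y$ by a suitable positive constant, we may replace $R$ by $\frac34R+\frac12\log C_1$. After $\cO(\log(2L))$ rounds, $R\le1+2\log C_1$. Each round uses boundedly many free operations.

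\emph{Case 2: $\A$ is polynomial.} Start with $y=e^{-L/\ell}$, so that $u\in[e^{-2L},1]$. Repeatedly multiply $y$ by $1+(1-u)/\ell$. The new value $u'=u(1+(1-u)/\ell)^\ell$ is at most $1$ by the AM--GM inequality, and at least $u(2-u)$ by Bernoulli's inequality. Hence $0\le1-u'\le(1-u)^2$. After $j$ rounds, $1-u\le\exp(-2^je^{-2L})$. Thus $\cO(L)$ rounds give $u\in[1/2,1]$.

\emph{Case 3: $\A$ is piecewise linear.} Let $Y$ interpolate $x^{-1/\ell}$ linearly at the $\cO(L)$ consecutive powers of two needed to cover the interval. Monotonicity gives \eqref{eq:guess} with $C_*=2$. This $Y$ is an affine function plus $\cO(L)$ ReLU terms, which can be accumulated one at a time.

\emph{Conclusion.} We have $x^{-1/\ell}=Y\cdot(xY^\ell)^{-1/\ell}$, with $Y\le e^{\cO(L)}$ and $xY^\ell$ in a fixed compact subset of $(0,\infty)$. Apply Corollary~\ref{cor:newton} and Lemma~\ref{lem:comp}, with $F_1(x)=(x,Y(x))$.\qed

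\subsection{Proof of Theorem~\ref{thm:sa}}\label{a:sa}

Let $\F$ be the class of continuous semi-algebraic maps between Euclidean spaces that are fast on every compact set. We must show that it contains all continuous semi-algebraic maps.

The class contains polynomials and is closed under forming tuples. Its members are H\"older on compact sets, so it is closed under composition by Lemma~\ref{lem:comp}. It contains $|x|$ by Proposition~\ref{prop:root}, because $|x|$ is within $e^{-L}$ of $z\cdot z^{-1/2}$ for $z=x^2+e^{-2L}$. Hence it contains maxima, minima and the map that sorts a list of fixed length.

\begin{lemma}[Locality]\label{lem:local}
A continuous semi-algebraic map $f$ that is fast on a neighbourhood of each point belongs to $\F$.
\end{lemma}
\begin{proof}
Fix a cube. Take tensor-product hat functions $\chi_i$ on a grid, summing to $1$ on the cube. By compactness, the grid can be chosen so fine that $f$ is fast on a neighbourhood of each support box. Let $\pi_i$ clamp each coordinate to that box. Then $\chi_i,\pi_i\in\F$, and $f=\sum_i\chi_i\cdot(f\circ\pi_i)$ on the cube. The grid does not depend on $L$, so Lemma~\ref{lem:comp} applies.
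\end{proof}

The next proof uses the classical scheme of translating, rescaling and splitting a polynomial; see, e.g., \cite{AKLM}. Identify $\C$ with $\R^2$.

\begin{lemma}[Zeros of Polynomials]\label{lem:zeros}
For $a\in\C^d$, let $Z_d(a)\in\R^d$ list the real parts of the zeros of $y^d+a_1y^{d-1}+\dots+a_d$ in non-decreasing order, with multiplicity. Then $Z_d\in\F$.
\end{lemma}
\begin{proof}
The map is continuous and semi-algebraic. We induct on $d$, the case $d=1$ being linear. Translating $y$ by $a_1/d$ changes the coefficients polynomially and shifts all real parts equally. It therefore suffices to work on the subspace $a_1=0$.

\emph{Away from the origin.} If $a\ne0$, the polynomial has two distinct zeros, since its zeros sum to $0$ and do not all vanish. So it is a product $p_1p_2$ of coprime monic factors of positive degrees $d_1,d_2$. Multiplication of monic polynomials is a polynomial map $\C^{d_1}\times\C^{d_2}\to\C^d$. Its derivative
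\[
(\dot p_1,\dot p_2)\longmapsto\dot p_1p_2+p_1\dot p_2,\qquad\deg\dot p_i<d_i,
\]
is injective by coprimality, hence invertible. By Corollary~\ref{cor:newton}, the factors are fast functions of the coefficients near $a$. Applying $Z_{d_1}$ and $Z_{d_2}$ and sorting shows that $Z_d$ is fast near $a$.

\emph{Rescaling.} Put $\beta=d!$ and $\nu(a)=\sum_{i=2}^d|a_i|^{2\beta/i}$, a polynomial in the real coordinates. Put $\chi=\min\{1,\max\{0,4\nu-1\}\}$. The map $\chi Z_d$ vanishes near the origin and is fast near every other point. By Lemma~\ref{lem:local}, $\chi Z_d\in\F$.

For $a$ in a fixed compact set and $\delta=e^{-L}$, define
\[
z=\nu(a)+\delta^{2\beta},\qquad\varrho=z^{1/(2\beta)},\qquad b_i=a_i\varrho^{-i}.
\]
Then $\nu(b)=\nu(a)/z\le1$ and $Z_d(a)=\varrho Z_d(b)$. If $\nu(b)\ge1/2$, then $\chi(b)=1$. Otherwise $\nu(a)<\delta^{2\beta}$, so $\varrho\le2\delta$. In both cases
\[
\|Z_d(a)-\varrho\,(\chi Z_d)(b)\|\le2\delta\max_{\nu\le1}\|Z_d\|.
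\]
Proposition~\ref{prop:root} computes $\varrho^{-1}=z^{-1/(2\beta)}$, and $\varrho=z(\varrho^{-1})^{2\beta-1}$. The point $b$ lies in a fixed compact set. Lemma~\ref{lem:comp} therefore approximates $\varrho\,(\chi Z_d)(b)$ within $\delta$ with bounded width and depth $\cO(\Lambda(L))$.
\end{proof}

Now let $f:\R^n\to\R$ be continuous and semi-algebraic.

\emph{Step 1: selecting the branch.} There is an identity $\sum_{i=0}^da_if^{d-i}=0$ with real polynomials $a_i$, where $a_0\not\equiv0$ and $d\ge1$. Thus $a_0f$ is a real zero of $y^d+\sum_{i\ge1}a_ia_0^{i-1}y^{d-i}$. By Lemma~\ref{lem:zeros}, the ordered real parts $\mu_1,\dots,\mu_d$ of the zeros of this polynomial belong to $\F$.

Let $j(x)$ be the least index with $a_0(x)f(x)=\mu_j(x)$. It is a semi-algebraic function, so it is determined by the signs of finitely many non-zero polynomials $q_1,\dots,q_I$. For $\omega\in\{\pm1\}^I$, let $j_\omega$ be its value on that sign pattern, chosen arbitrarily if the pattern does not occur. With $q=a_0q_1\cdots q_I$,
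\[
qf=\sum_{\omega\in\{\pm1\}^I}\mu_{j_\omega}\prod_{i=1}^I\frac{q_i+\omega_i|q_i|}2 .
\]
Indeed, both sides vanish where some $q_i$ does, and elsewhere only the correct sign pattern contributes. Hence $qf\in\F$, and so $q^2f\in\F$.

\emph{Step 2: dividing by $q$.} Let $k=\deg q$. Choose $v$ at which the homogeneous part of $q$ of degree $k$ takes a value $\gamma\ne0$. For $\delta=e^{-L}$ and every $x$,
\[
\sum_{i=0}^k(-1)^{k-i}\binom ki q(x+i\delta v)=k!\,\gamma\,\delta^k .
\]
By Cauchy--Schwarz, $Q(x)=\sum_{i=0}^kq(x+i\delta v)^2\ge c\delta^{2k}$ for a constant $c>0$. The function
\[
f_\delta(x)=Q(x)^{-1}\sum_{i=0}^k(q^2f)(x+i\delta v)
\]
is a convex combination of the values $f(x+i\delta v)$. On a fixed compact set, H\"older continuity gives $|f_\delta-f|\le C\delta^\alpha$ for some $\alpha>0$. By Step 1, Proposition~\ref{prop:root} with $\ell=1$, and Lemma~\ref{lem:comp}, we can approximate $f_\delta$ within $\delta$ with bounded width and depth $\cO(\Lambda(L))$. Thus $f\in\F$.\qed

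\subsection{Proof of Proposition~\ref{prop:gate} and of \eqref{eq:holder}}\label{a:gates}

Cheap gates are free by Lemma~\ref{lem:basic}. For the reciprocal, apply Proposition~\ref{prop:root} and Lemma~\ref{lem:comp} to $1/x=x\cdot(x^2)^{-1}$.

For a continuous gate $g$, choose an integer $k\ge1$ with $|g(x)|\le C(1+\|x\|)^{k-1}$. Define $\tilde g(x,t)=t^kg(x/t)$ for $t>0$, and $\tilde g(x,t)=0$ for $t\le0$. This function is semi-algebraic. It is continuous because $|\tilde g(x,t)|\le Ct(t+\|x\|)^{k-1}$ for $t>0$. Moreover,
\begin{equation}\label{eq:homog}
g(x)=M^k\,\tilde g(x/M,1/M).
\end{equation}
Take $M=e^L$ and approximate the fixed function $\tilde g$ within $e^{-(k+1)L}$ on $[-1,1]^{n+1}$, using Theorem~\ref{thm:sa}. This proves the proposition.

Polynomial growth, \eqref{eq:homog} and the H\"older continuity of $\tilde g$ on that cube give \eqref{eq:holder}. If $g$ is locally Lipschitz, its Lipschitz constant on $[-M,M]^n$ is a finite, non-decreasing, semi-algebraic function of $M$. It is therefore polynomially bounded, which gives the exponent $1$ after enlarging $\kappa$.\qed

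\subsection{Surgery: Completion of the Proof}

Put
\[
K_j=(2B_j)^\kappa,\qquad \Pi_j=\prod_{i=1}^j2K_i,\qquad
\eta=\Big(\frac{\eps}{2B_\Delta\Pi_\Delta}\Big)^{r^\rho}.
\]
Then $L=\log(1/\eta)=\cO(P)$ and $e^L\ge2B_\Delta$. Replace each gate by an emulator from Proposition~\ref{prop:gate} with error at most $\eta$. The argument below applies equally to the original and the layered circuit, which have the same $\Delta$, $B_j$ and $\rho$.

\emph{Error.} Let $\rho(v)$ be the largest number of singular gates on a path ending at $v$. We claim that the error at a node $v$ of level $j$ is at most
\[
\Pi_j\,\eta^{r^{-\rho(v)}},
\]
a quantity that never exceeds $\eps/(2B_\Delta)$. The claim is trivial at level $0$. Assume it for the parents of $v$, and let $\xi$ be their largest error.

The perturbed arguments of $v$ lie in $[-2B_j,2B_j]$. If $v$ is a reciprocal gate, its true argument has modulus at least $1/B_j$, so the perturbed one has modulus at least $1/(2B_j)$. The emulator is thus used on its domain of accuracy.

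If $v$ is not singular, its error is at most $\eta+K_j\xi$, where $\xi\le\Pi_{j-1}\eta^{r^{-\rho(v)}}$. This follows from \eqref{eq:holder}, or for a reciprocal from $|1/x-1/x'|\le2B_j^2|x-x'|$. If $v$ is singular, its error is at most $\eta+K_j\xi^{1/r}$, where $\xi\le\Pi_{j-1}\eta^{r^{1-\rho(v)}}$. In both cases it is at most $2K_j\Pi_{j-1}\eta^{r^{-\rho(v)}}$, proving the claim. In particular, the output error is at most $\eps$.

\emph{Complexity.} Give every emulator at least one layer. Its output is then an affine function of boundedly many units. Since fan-in is bounded, merging adjacent affine maps leaves $\cO(1)$ parameters per unit.

With skip connections, use the original circuit. A cheap gate takes $\cO(1)$ units and a costly gate takes $\cO(\Lambda(P))$, giving size $\cO(N+N_c\Lambda(P))$.

Without skip connections, use the layered circuit and pad the emulators on each level to equal depth. A level has width $\cO(W)$. Its depth is $\cO(\Lambda(P))$ if it contains a costly gate and $\cO(1)$ otherwise. Summing over levels gives (a)--(c). The statement for rich dictionaries follows from \eqref{eq:P}.\qed

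\section{Proof of Theorem~\ref{thm:lower}}\label{a:lower}

Divide the output by $H$, call the resulting network $g$, and put $\eta=\eps/H$. By enlarging $C$, we may assume that $\eta$ is small. List the units $f_1,\dots,f_S$ in order of evaluation. Thus $f_i=\sigma_i(z_i)$, with $z_i$ affine in $x,f_1,\dots,f_{i-1}$.

\subsection{Case 1: Polynomial Dictionaries}
If $D\ge2$ bounds the degrees in $\A$, then $\deg g\le D^S$. By Bernstein's theorem \cite{B}, a polynomial of degree at most $n$ has uniform distance at least $c/n$ from $|x|$ on $[-1,1]$. Hence $D^S\ge c/\eta$.\qed

\subsection{Case 2: Piecewise Linear Dictionaries}
Let $\sigma\in\A$ have affine pieces $a_1,\dots,a_k$. Partition its domain by the signs of all differences $a_i-a_j$. Each part is convex. On a given part, the relatively closed sets $\{\sigma=a_i\}$ form a finite cover and are pairwise equal or disjoint. By connectedness, $\sigma$ is affine on that part.

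Let $J\ge2$ bound the number of parts for all $\sigma\in\A$. Fixing the part used by each unit divides $[-1,1]^n$ into at most $J^S$ convex sets, on each of which $g$ is affine. If $x,x'$ lie in one such set, the second difference at $x$, $(x+x')/2$ and $x'$ gives $(x_i-x_i')^2/2\le4\eta$ for every $i$. Each set therefore has volume at most $(8\eta)^{n/2}$. It follows that $J^S\ge(2\eta)^{-n/2}$.\qed

\subsection{Case 3: Semi-Algebraic Dictionaries}

There is a finite set $\mathcal Q$ of polynomials such that, for every $\sigma\in\A$ and every real $z$, some $Q\in\mathcal Q$ satisfies
\begin{equation}\label{eq:Q}
Q(z,\sigma(z))=0,\qquad Q(z,\cdot)\not\equiv0 .
\end{equation}
For instance, take the polynomials in quantifier-free descriptions of the graphs. If \eqref{eq:Q} failed, they would all have constant sign at $(z,y)$ for $y$ near $\sigma(z)$, and the graph would contain a vertical segment.

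Let $D_0$ bound the degrees of these polynomials in the last variable, and let $D_1\ge2$ bound their total degrees. For piecewise rational $\A$, we may take $D_0=1$. Put $E=(|\mathcal Q|D_1)^S$ and $L=p\log(1/(8p\eta))$. On $I=[e^{-L},1]$ we have $|g(x)x^{-1/p}-1|\le1/(8p)$, and hence
\begin{equation}\label{eq:rel}
|g(x)^p/x-1|\le1/4 .
\end{equation}
It suffices to prove that $L=\cO_p(E^3)$.

\emph{Step 1: a plane curve.} For $\mathbf Q=(Q_1,\dots,Q_S)\in\mathcal Q^S$ with matching arities, let $V_{\mathbf Q}\subseteq\C^{S+1}$ be defined by the equations $Q_i(z_i,f_i)=0$ in the variables $x,f_1,\dots,f_S$. Given a real $x$, choose each $Q_i$ as in \eqref{eq:Q}. The point $(x,f_1(x),\dots,f_S(x))$ is isolated in the fibre of $V_{\mathbf Q}$ over $x$, since each coordinate in turn is a zero of a non-zero univariate polynomial. Every irreducible component through this point thus has dimension at most one.

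By B\'ezout's inequality \cite{H}, the degrees of all irreducible components of $V_{\mathbf Q}$ sum to at most $D_1^S$. Take the components of dimension at most one, over all $\mathbf Q$, and map them affinely to the coordinates $(x,g)$. Affine maps increase neither dimension nor degree. We obtain a non-zero $R\in\C[x,y]$ of degree at most $E$ with $R(x,g(x))=0$ on $I$.

Remove from $R$ all repeated factors, all factors in $\C[x]$, and the irreducible factors $y$ and $y^p+x$. The identity persists on $I$, by continuity of $g$ and \eqref{eq:rel}.

\emph{Step 2: a wide annulus.} The resultants in $y$ of $R$ with $\partial_yR$ and with $y(y^p+x)$ are non-zero polynomials in $x$. Together they have at most $(p+2)E^2$ zeros, including the zeros of the leading coefficient of $R$. Put $T=L/(2(p+3)E^2)$. Some interval $(t_0-T,t_0+T)\subseteq[-L,0]$ contains $\log|x|$ for none of these zeros $x$.

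On the simply connected strip $\Omega=\{t\in\C:|\operatorname{Re}t-t_0|<T\}$, the zeros of $R(e^t,\cdot)$ are simple and are given by holomorphic functions of $t$. By continuity, one of them, $G$, equals $g(e^t)$ for all real $t\in\Omega$. By the choice of $\Omega$, the function
\[
h(t)=G(t)^pe^{-t}
\]
omits the values $0$ and $-1$. The shift $t\mapsto t+2\pi i$ permutes the zeros. Let $\mu\le E$ be the length of the orbit of $G$.

\emph{Step 3: $p$ does not divide $\mu$.} By semi-algebraicity, there is a subinterval of $(e^{t_0-T},e^{t_0+T})$ on which all $f_i$ are real-analytic and one tuple $\mathbf Q$ satisfies \eqref{eq:Q} throughout. In the field of meromorphic germs at a point of it, $f_i$ has degree at most $D_0$ over $\C(x,f_1,\dots,f_{i-1})$.

The normal closure of this tower over $\C(x)$ is obtained by successively adjoining zeros of polynomials of degree at most $D_0$, namely the conjugates of the minimal polynomials. Since $p>D_0$ is prime, the degree of the normal closure is prime to $p$. The tower contains $g$. So the Galois group $\Gamma$ of the minimal polynomial of $g$ over $\C(x)$ also has order prime to $p$.

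That minimal polynomial divides $R$. Under $x=e^t$, it therefore splits in the field of meromorphic functions on $\Omega$, and $G$ is one of its zeros. The shift fixes $\C(e^t)$ and so induces an element of $\Gamma$. Hence $\mu$ divides $|\Gamma|$, and $p\nmid\mu$.

\emph{Step 4: a winding number.} By Montel's theorem \cite{S}, the holomorphic functions on the unit disc that omit $0$ and $-1$ form a normal family. They are thus spherically equicontinuous at $0$. So there is an absolute $\theta\in(0,1)$ such that each of them which is within $1/4$ of $1$ at the origin stays within $1/2$ of $1$ on $|z|\le\theta$. By \eqref{eq:rel}, it follows that $|h(t)-1|\le1/2$ for $|t-t_0|\le\theta T$.

Suppose that $2\pi E\le\theta T$. Along the segment from $t_0$ to $t_0+2\pi i\mu$, both $G$ and $h$ trace closed loops avoiding $0$. The loop of $h$ stays within $1/2$ of $1$, so its winding number about $0$ is zero. That winding number also equals $pw-\mu$, where $w\in\mathbb Z$ is the winding number of $G$. This contradicts Step 3. Hence $T<2\pi E/\theta$, and $L=\cO_p(E^3)$.\qed

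\section{Proof of Theorem~\ref{thm:char}}\label{a:char}

Theorem~\ref{thm:main} gives (1)$\Rightarrow$(2). Statement (2) implies (3). It also implies (4), since $\Delta\le N$ and we may take $m=1$.

If (1) fails, $\A$ is polynomial or piecewise linear. Accordingly, consider the circuit for $H|x|$ or $Hx^2$ with $H=2^{2^{\Delta-2}}$. It has $\cO(\Delta)$ gates and no reciprocals. By Theorem~\ref{thm:lower}(i) or (ii), its $\eps$-emulators have size at least $c(2^\Delta+\log(1/\eps))-C$. Fixing $\Delta$ refutes (3), and fixing $\eps=1$ refutes (4).\qed

\end{document}
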